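# Meta Learning with Denoised Gradients: Matching the Convex Hull of the Best $m$ Initializations in Fully Polynomial Time for Convex Tasks with Bounded Gradient Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Task similarity aware meta learning keeps $m$ initializations and sends each new task to one of them. Its analysis bounds the test error by the quality of these initializations, but does not show how to find good ones from few-shot tasks. We give an algorithm that competes with the best $m$ initializations, and even with their best convex combination for each task. The task distribution is arbitrary. We assume that the risks are convex on a ball of radius $D$ in $\mathbb R^d$, and that per-example gradients have second moment at most $G^2$ in every direction. The algorithm comes within $\varepsilon GD$ of the benchmark using $O(\varepsilon^{-6}\log(m/\varepsilon))$ examples of a new task. It needs $\varepsilon^{-O(1)}\log(2m)$ examples of each training task, and $\mathrm{poly}(d,m,1/\varepsilon)$ training tasks and arithmetic operations. Logarithmic dependence on $m$ is necessary for the new task. The learner is improper: it stores polynomially many vectors rather than $m$. The proof rests on a general theorem on learning to denoise few-shot gradients. For smooth nonconvex risks under the same moment bound, this theorem also gives stationarity along any $m$ directions, with a sample size nearly linear in the number of adaptation steps.

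## 1 INTRODUCTION

Model-agnostic meta-learning (MAML) [Finn et al., 2017] learns an initialization from past tasks and adapts it to a new task by a few gradient steps. Zhou et al. [2021] bounded the excess risk of this procedure in terms of the distance from the initialization to the task optimum. They then proposed TSA-MAML, which learns $m$ initializations by running $k$-means on estimated task optima. Their guarantee for it contains the term
$$\mathbb E_{T\sim\mathcal T}\big\|\mathcal A(\{\theta_i^*\}_{i=1}^m,T)-\theta_T^*\big\|^2,\tag{1}$$
where $\theta_T^*$ is the optimum of task $T$ and $\mathcal A$ assigns an initialization to $T$.

This leaves two difficulties. First, nothing guarantees that (1) is made small. With far fewer examples than dimensions, the estimated optima are mostly noise. Second, tasks may share parts of their solutions without falling into a few groups. If each task combines $k$ out of $m$ shared components, hard clustering can need $(m/k)^{\Omega(k)}$ initializations. So we ask *whether an efficient meta learner can exploit such similarity, without a generative model, when every task is few-shot.*

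**Contributions.** We answer this question positively. Throughout, the task distribution is arbitrary and per-example gradients have bounded second moment in every direction.

Our first contribution is an oracle inequality for convex risks on a ball (Theorem 1). The benchmark knows the task distribution, chooses the best $m$ initializations, and gives each task the best point of their convex hull. After normalization, we match it up to an additive $\varepsilon$ from $O(\varepsilon^{-6}\log(m/\varepsilon))$ examples of the new task. Training tasks need $\varepsilon^{-O(1)}\log(2m)$ examples each. The running time is a fixed polynomial in $d$, $m$ and $1/\varepsilon$. No separation, incoherence, smoothness or strong convexity is required. The learner is improper, and the exponents are large.

Our second contribution concerns smooth nonconvex risks with bounded initial gap (Theorem 2). The same algorithm makes the population gradient small along all of any $m$ fixed directions. The number of examples is nearly linear in the number of adaptation steps and logarithmic in $m$.

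Both results follow from our third contribution, a denoising theorem (Theorem 3). Take any distribution of bounded vectors, each observed only through logarithmically many unbiased copies of bounded covariance. In polynomial time one can learn an estimator whose error is, with high probability, nearly orthogonal to any fixed direction. The error itself need not be small. It is harmless against a competitor that is built from a limited number of fixed vectors.

## 2 RELATED WORK

Our benchmark is the overlapping-group model of Kumar and Daumé [2012] and the sparse coding model of Maurer et al. [2013]. The latter proved risk bounds with a per-task term logarithmic in the dictionary size, for the global minimizer of a nonconvex empirical problem. Dictionary learning has been studied under generative assumptions [Barak et al., 2015] and through sum-of-squares relaxations [Hazan and Ma, 2016]. Bhaskara and Tai [2019] gave an improper greedy algorithm without generative assumptions, but it observes each signal in full. Here a task reveals its gradient only through noise whose norm can exceed the signal by a factor $\sqrt d$.

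Efficient few-shot meta learners are known for narrower models. For a shared subspace, the per-task sample size grows with its dimension [Du et al., 2021, Tripuraneni et al., 2021], which is $m$ for our benchmark. Even and Massoulié [2025] treat shared subspaces beyond linear regression. For mixtures of $m$ linear regressions, Kong et al. [2020a] and Jain et al. [2024] use some tasks with about $\sqrt m$ examples. Higher moments lower this to $m^{\delta}$ in polynomial time, or to polylogarithmic size in quasi-polynomial time [Kong et al., 2020b, Diakonikolas et al., 2025].

The closest technique is the implicit estimation of moment tensors, due to Liu and Li [2022] and generalized by Diakonikolas and Kane [2025]. It has led to polynomial-time density estimation for Gaussian location mixtures [Do and Dao, 2026] and for Gaussian mixtures of regressions [Cao et al., 2026]. These results concern mixtures with few components. In our setting the law of the task gradients is arbitrary, and there may be no components to recover.

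We borrow several tools. Lemma 2 is the degree-by-degree compression of Liu and Li, stored as a tensor train [Oseledets, 2011]. Such compression was used without a rank assumption by Bakshi et al. [2025]. Lemma 1 is an energy increment argument in the style of Frieze and Kannan [1999]. It uses matching pursuit [Mallat and Zhang, 1993] and medians of means [Nemirovsky and Yudin, 1983]. Growing a dictionary from residuals follows Bhaskara and Tai. The main new ingredient is Lemma 3, which is related in spirit to rounding by conditioning [Barak et al., 2011].

## 3 THEORETICAL ANALYSIS OF FEW-SHOT ADAPTATION

We first fix the model and then state the guarantees. The algorithm is described in Sec. 4.

### 3.1 FORMULATION

A task $T\sim\mathcal T$ is a distribution over examples $z$. Its population risk is $\mathcal L_T(\theta)=\mathbb E_{z\sim T}\,\ell(\theta;z)$, for $\theta\in\Theta\subseteq\mathbb R^d$. The learner draws independent tasks and receives independent examples from each. It can evaluate a gradient or subgradient $\nabla\ell(\theta;z)$, whose mean $\nabla\mathcal L_T(\theta)$ is a gradient or subgradient of $\mathcal L_T$.

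Norms are Euclidean, also for tensors. Running time counts real arithmetic operations, random choices and gradient evaluations. We treat symmetric eigendecomposition as a polynomial-time primitive. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

**Assumption 1 (Directional second moments).** *There is a known $G$ such that $\mathbb E_{z\sim T}\langle\nabla\ell(\theta;z),v\rangle^2\le G^2$ for every task $T$, every $\theta\in\Theta$ and every unit vector $v$.*

This implies $\|\nabla\mathcal L_T(\theta)\|\le G$ and a gradient covariance of at most $G^2I$. It is weaker than the Lipschitz assumption of Zhou et al. [2021], since single gradients may have norm $G\sqrt d$. For example, it holds with $G=1$ for hinge or logistic loss whenever the features of each task satisfy $\mathbb E\,xx^\top\preceq I$. The feature distribution may differ between tasks.

### 3.2 TESTING PERFORMANCE ANALYSIS

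Let $\hat\theta_T$ be the parameter that the learner returns on a new task $T$. The expectations below are over that task, its examples and the randomness of adaptation.

**Theorem 1. (Testing Performance Analysis)** *Let $\Theta$ be the centered ball of radius $D$. Suppose that Assumption 1 holds and every $\mathcal L_T$ is convex. For $m\ge1$ and $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 uses*

- *$O(\varepsilon^{-6}\log(m/(\varepsilon\delta)))$ examples of the new task,*
- *$\varepsilon^{-O(1)}\log(m/\delta)$ examples of each training task,*
- *$\mathrm{poly}(d,m,1/\varepsilon,1/\delta)$ training tasks and time.*

*With probability at least $1-\delta$ over meta-training, the following holds simultaneously for all $c_1,\dots,c_m\in\Theta$:*
$$\mathbb E\Big[\mathcal L_T(\hat\theta_T)-\min_{\theta\in\operatorname{conv}\{c_1,\dots,c_m\}}\mathcal L_T(\theta)\Big]\le\varepsilon GD .$$

See Appendix B.1 for the proof. The minimum is inside the expectation, so each task has its own combination of the initializations. Neither per-task sample size depends on $d$. The degree of the polynomial does not depend on $\varepsilon$ or on any condition number.

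For smooth risks, Theorem 1 bounds the excess risk by the best possible value of (1), and by something smaller still.

**Corollary 1.** *In Theorem 1, suppose also that each $\mathcal L_T$ is $L$-smooth and has a minimizer $\theta_T^*\in\Theta$ with zero gradient. Then, on the same event,*
$$\mathbb E\big[\mathcal L_T(\hat\theta_T)-\mathcal L_T(\theta_T^*)\big]\le\frac L2\min_{c_1,\dots,c_m\in\Theta}\mathbb E\operatorname{dist}^2\big(\theta_T^*,\operatorname{conv}\{c_1,\dots,c_m\}\big)+\varepsilon GD.$$

This follows from $\mathcal L_T(\theta)-\mathcal L_T(\theta_T^*)\le\frac L2\|\theta-\theta_T^*\|^2$. The next standard bound shows that the dependence on $m$ for the new task cannot be improved.

**Proposition 1. (Lower Bound)** *Let $\varepsilon\le1/3$ and $1\le\lfloor\log_2m\rfloor\le d$. There is a distribution over at most $m$ linear tasks, satisfying Assumption 1 with $G=D=1$, with the following property. Every learner that sees at most $\lfloor\log_2m\rfloor/(45\varepsilon^2)$ examples of the new task has expected excess risk above $\varepsilon$, even if it knows $\mathcal T$.*

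See Appendix C.1 for the proof. Taking $m=2^d$ shows that $\Omega(d/\varepsilon^2)$ examples are needed in the absence of task similarity. Theorem 1 replaces this $d$ by $\log m$.

Next we drop convexity.

**Theorem 2. (First-order Optimality Analysis)** *Let $\Theta=\mathbb R^d$ and suppose that Assumption 1 holds. Let every $\mathcal L_T$ be $L$-smooth, with $L$ known, and let $\mathbb E[\mathcal L_T(0)-\inf\mathcal L_T]\le\Delta$. For $m,q\ge1$ and $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 with $q$ steps uses*

- *$O(q\varepsilon^{-4}\log(mq/(\varepsilon\delta)))$ examples of the new task,*
- *$q\,\varepsilon^{-O(1)}\log(mq/\delta)$ examples of each training task,*
- *$\mathrm{poly}(d,m,q,1/\varepsilon,1/\delta)$ training tasks and time.*

*With probability at least $1-\delta$ over meta-training, the following holds simultaneously for all unit vectors $c_1,\dots,c_m$:*
$$\mathbb E\max_{j\le m}\langle\nabla\mathcal L_T(\hat\theta_T),c_j\rangle^2\le\frac{16L\Delta}{q}+\varepsilon^2G^2 .$$

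See Appendix B.2 for the proof. As an application, suppose that all population gradients of each task lie in one of $N$ unknown $k$-dimensional subspaces. Take the $c_j$ to be orthonormal bases of these subspaces, so that $m=Nk$. Then
$$\mathbb E\|\nabla\mathcal L_T(\hat\theta_T)\|^2\le k\,(16L\Delta/q+\varepsilon^2G^2).$$
The sample size per task is logarithmic in $N$ and independent of $d$.

The first-order bound of Zhou et al. [2021] has a term exponential in $q$. The two statements are not directly comparable. Theorem 2 uses fresh examples at each step and a weaker assumption, and in general it controls only $m$ directions.

## 4 META LEARNING WITH DENOISED GRADIENTS

### 4.1 META-PROBLEM FORMULATION

At each adaptation step, the population gradient of a random task is a random vector that we observe with noise. We isolate this problem.

**Definition 1 (Source).** *A source is a distribution over instances. An instance determines a hidden signal $g\in\mathbb R^d$ and a visible side vector $w\in\mathbb R^d$, both of norm at most one. Given the instance, its observations are i.i.d. with mean $g$ and covariance at most $I$.*

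The law of $g$ is arbitrary, and the noise law may depend on the instance. The side vector will be the current parameter.

**Theorem 3. (Gradient Denoising)** *Let $\gamma\in(0,1/4]$ and $\alpha\in(0,1/2]$. For any source, there is a training algorithm, not depending on the source, that uses $\gamma^{-O(1)}\log(1/\alpha)$ observations per instance and $\mathrm{poly}(d,1/\alpha,1/\gamma)$ instances and time. It outputs a dictionary of $O(\alpha^{-3}\gamma^{-6})$ unit vectors.*

*From this dictionary and $K_0=O(\gamma^{-4}\log(1/(\alpha\gamma)))$ observations of a new instance, one computes in polynomial time an estimate $\hat g$ with $\|\hat g\|\le2$. It has the following properties.*

*(i) With probability at least $1-\alpha$ over training,*
$$\sup_{\|c\|\le1}\ \Pr\big(|\langle g-\hat g,c\rangle|>\gamma\big)\le\alpha,$$
*where the inner probability is over the new instance and its observations.*

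*(ii) For every training outcome and every instance, with probability at least $1-\alpha$,*
$$\|g-\hat g\|\le\|g\|\qquad\text{and}\qquad|\langle g-\hat g,w\rangle|\le\gamma .$$

See Appendix A for the proof. One cannot ask for $\|g-\hat g\|$ to be small, since $g$ might be uniform on the sphere. What matters in (i) is that the failure probability $\alpha$ costs only polynomial time and logarithmically many observations. We can therefore take a union bound over $m$ unknown initializations.

### 4.2 IMPLEMENTATION AND DISCUSSION

**Implementation.** The estimate $\hat g$ is computed by the following pursuit. It takes a threshold $\tau$ and an ordered list $a_0=w,a_1,\dots,a_n$, where $a_1,\dots,a_n$ is the dictionary.

1. Compute a median-of-means estimate $y_j$ of every $\langle g,a_j\rangle$, using the same observations for all $j$. Set $h=0$.
2. Take the smallest $j$ with $|y_j-\langle h,a_j\rangle|\ge2\tau$, and update $h\leftarrow h+\tau\operatorname{sign}(y_j-\langle h,a_j\rangle)\,a_j$.
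3. Repeat step 2 until no such $j$ exists or $B=\lfloor\tau^{-2}\rfloor+1$ updates have been made.
4. Return $\hat g=h$ if $\|h\|\le2$, and $\hat g=0$ otherwise.

The meta learner trains one dictionary for each adaptation step.

**Algorithm 1** Meta Learning with Denoised Gradients

> **Parameters:** $\gamma=\varepsilon/8$ and $\alpha=\min\{\varepsilon^2/(100m),\ \delta/q\}$.
> In the convex case, $q=\lceil16/\varepsilon^2\rceil$, $\eta=D/(2G\sqrt q)$, and the side vector is $\theta_i/D$.
> In the nonconvex case, $\eta=1/(2L)$ and the side vector is $0$.
>
> **Adaptation step $i$** (starting from $\theta_1=0$): evaluate $\nabla\ell(\theta_i;z)/G$ on $K_0$ fresh examples. Run the pursuit with dictionary $A_i$, and multiply its output by $G$ to get $\hat g_i$. Set $\theta_{i+1}=\operatorname{Proj}_\Theta(\theta_i-\eta\hat g_i)$.
>
> **Meta-training:** for $i=1,\dots,q$, learn $A_i$ by Theorem 3 from the following source. Draw a fresh task, run steps $1,\dots,i-1$ on it, and observe $\nabla\ell(\theta_i;z)/G$ on fresh examples.
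>
> **Meta-testing:** run the $q$ steps on the new task. Return the average of $\theta_1,\dots,\theta_q$ in the convex case, and a uniformly random one of them in the nonconvex case.

**Discussion.** If property (i) fails, then the residual $g-\hat g$ has a *heavy direction*, one along which a noticeable fraction of residuals is large. We need not find that direction. It suffices to find any direction that is heavy with polynomially worse parameters. Adding it to the dictionary forces more pursuit updates, and the number of updates is bounded.

The difficulty is to find such a direction through the noise. We compress a moment tensor of order about $\log(1/\alpha)/\log(1/\gamma)$ and contract it with the observations of one further instance, one at a time. Before each contraction, a fair coin keeps either a low-dimensional part of the observation or its complement. The contraction stays unbiased, but runs that mostly use complements contribute very little. So the low-dimensional parts must correlate with other instances, and they contain a heavy direction.

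## 5 ILLUSTRATION ON GROUP-STRUCTURED TASKS

The following example shows how much stronger the benchmark is than a list of initializations or a shared subspace.

Let $u_1,\dots,u_m\in\mathbb R^d$ be unknown orthonormal vectors, and let $1\le k\le m/4$. A task draws a uniformly random $k$-subset $S$ of $\{1,\dots,m\}$ and has optimum $\theta_T^*=k^{-1/2}\sum_{j\in S}u_j$. Its examples are $z\sim N(\theta_T^*,I)$, and the loss is $\frac12\|\theta-z\|^2$.

**Proposition 2.** *For these tasks:*

*(a) With probability at least $0.9$, Algorithm 1 attains $\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le0.02$. It uses $O(k^6\log m)$ examples of the new task, $k^{O(1)}\cdot O(\log m)$ examples per training task, and $\mathrm{poly}(d,m)$ time.*

*(b) Any set of at most $\frac12(m/(4k))^{k/2}$ initializations has mean squared distance at least $1/8$ from $\theta_T^*$.*

*(c) Any subspace of dimension at most $m/2$ has mean squared distance at least $1/4$ from $\theta_T^*$.*

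See Appendix C.2 for the proof. For $k\approx\log m$, Algorithm 1 needs polylogarithmically many examples per task and polynomial time. Making (1) small would take superpolynomially many initializations. Orthogonality and the uniform choice of $S$ are used only in (b) and (c).

## 6 CONCLUSION

For convex tasks with bounded directional gradient moments, an improper meta learner can match the convex hull of the best $m$ initializations in fully polynomial time, with per-task sample sizes logarithmic in $m$. The same denoising procedure gives a directional stationarity guarantee for smooth nonconvex tasks.

The result concerns computational complexity and is not a practical recipe. Our proof uses $O(\varepsilon^{-164}\log(m/(\varepsilon\delta)))$ examples per training task in Theorem 1, and we have not optimized this exponent. For the new task, the exponents $6$ in Theorem 1 and $2$ in Proposition 1 do not match. We do not know whether a fully polynomial algorithm can attain the exponent $2$.

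## A PROOF OF THEOREM 3

**Definition 2 (Finder).** *A $(\gamma,\alpha,\tau,p)$-finder is an algorithm that can be run on any source and always outputs a unit vector $v$. If some unit vector $u$ satisfies $\Pr(|\langle g,u\rangle|>\gamma)>\alpha$, then*
$$\Pr(|\langle g,v\rangle|\ge\tau)\ge p,$$
*where the last probability is over $v$ and an independent instance.*

Lemma 1 turns any finder into a denoiser. Lemmas 2 and 3 construct a finder. Lemma 4 improves its level $\tau$, which lowers the sample size for new instances.

### A.1 FROM A FINDER TO A DENOISER

**Lemma 1.** *Let $\tau\le\gamma/3$, and suppose we have a $(\gamma/3,\alpha,\tau,p)$-finder. Then $J=O(1/(\alpha p\tau^2))$ calls to it yield a dictionary of size at most $J$ for which the pursuit satisfies (i) and (ii) of Theorem 3. The pursuit uses $K_0=O(\tau^{-2}\log(1/(\alpha p\tau)))$ observations. Each training instance supplies $K_0$ observations in addition to those used by the finder.*

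*Proof.* Put $J=\lceil2B/(\alpha p)\rceil$ and $\zeta=\min\{\alpha,p/2\}$. For the medians of means, use $b=\lceil8\ln((J+1)/\zeta)\rceil$ blocks of size $\lceil4/\tau^2\rceil$.

By Chebyshev's inequality, a block mean errs by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-b/8}$. Call the estimates *accurate* if $|y_j-\langle g,a_j\rangle|\le\tau$ for all $j$. For any fixed instance and any fixed list of at most $J+1$ vectors, this has probability at least $1-\zeta$.

Suppose the estimates are accurate. Each update is then along a vector with $|\langle g-h,a_j\rangle|\ge\tau$, and has the correct sign. It reduces $\|g-h\|^2$ by at least $2\tau^2-\tau^2=\tau^2$. So there are at most $\tau^{-2}<B$ updates, and $\|g-h\|\le\|g\|$. In particular $\|h\|\le2$ and $\hat g=h$. At termination, $|\langle g-\hat g,w\rangle|\le3\tau\le\gamma$. This proves (ii) for every dictionary.

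We build the dictionary one vector at a time. Given $a_1,\dots,a_j$, let $\hat g^{(j)}$ be the output of the pursuit. Define a *residual source* as follows. Its instance is an original instance together with the $K_0$ observations used by the pursuit. Its signal is $(g-\hat g^{(j)})/3$, and its observations are $(X-\hat g^{(j)})/3$ for fresh observations $X$. Since $\|\hat g^{(j)}\|\le2$, this is a source. Let $a_{j+1}$ be the output of the finder on it.

Call the prefix $a_1,\dots,a_j$ *bad* if it violates the inequality in (i). Fix one test instance and its $K_0$ observations, independent of training. Let $n_j$ be the number of updates that the pursuit makes on it with prefix $j$.

The pursuit always takes the smallest eligible index. Hence the run with prefix $j+1$ extends the run with prefix $j$, and $0\le n_0\le\dots\le n_J\le B$. If the estimates are accurate and $|\langle g-\hat g^{(j)},a_{j+1}\rangle|\ge3\tau$, then index $j+1$ is eligible when the shorter run ends. In that case $n_{j+1}\ge n_j+1$.

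Conditional on any bad prefix, the finder makes the displayed inner product at least $3\tau$ in absolute value with probability at least $p$. So the conditional mean of $n_{j+1}-n_j$ is at least $p-\zeta\ge p/2$. Summing over $j$ gives
$$\frac p2\sum_{j=0}^{J-1}\Pr(\text{prefix }j\text{ is bad})\le B .$$
Output a prefix whose length is uniform in $\{0,\dots,J-1\}$. It is bad with probability at most $2B/(pJ)\le\alpha$. ∎

### A.2 COMPRESSING THE MOMENT TENSOR

Write $M=\mathbb E\,g^{\otimes t}$, so that $\|M\|\le1$.

**Lemma 2.** *Let $t\ge1$ and $\lambda\in(0,1)$. With $2t$ observations per instance and $\mathrm{poly}(d,2^t,1/\lambda)$ instances and time, one can compute a representation of a subspace $V\subseteq(\mathbb R^d)^{\otimes t}$ with $\dim V\le2/\lambda$. With probability at least $1/2$, its orthogonal projector $\Pi$ satisfies*
$$\|M-\Pi M\|\le(1.5\,t^2\lambda)^{1/4}.$$
*For any $d\times d$ matrices $H_1,\dots,H_t$, the number $\operatorname{tr}[\Pi(H_1\otimes\dots\otimes H_t)]$ can be computed in time $\mathrm{poly}(d,t,1/\lambda)$.*

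*Proof.* Let $V_0=\mathbb R$. Given $V_{j-1}$, put $W_j=V_{j-1}\otimes\mathbb R^d$ and $N=\dim W_j$. For a fresh instance, form
$$\phi=\Pi_{W_j}(X_1\otimes\dots\otimes X_j),$$
and form $\phi'$ in the same way from $j$ other observations.

Given the instance, $\phi$ and $\phi'$ are independent with mean $\psi=\Pi_{W_j}g^{\otimes j}$. So $S:=\mathbb E\,\phi\phi'^\top=\mathbb E\,\psi\psi^\top$ is positive semidefinite with trace at most one. Each observation has conditional second moment matrix at most $2I$. Hence $\mathbb E\|\phi\phi'^\top\|_F^2\le4^jN^2$.

Average $\phi\phi'^\top$ over $\lceil8t4^tN^2/\lambda^2\rceil$ instances and symmetrize, to get $\hat S$. By Markov's inequality, $\|\hat S-S\|_F\le\lambda/2$ except with probability $1/(2t)$.

Let $V_j\subseteq W_j$ be spanned by the eigenvectors of $\hat S$ with eigenvalue at least $\lambda$. Let $F_j$ be its orthogonal complement in $W_j$. If $\dim V_j>2/\lambda$, stop and return $V=\{0\}$. Otherwise continue, and finally return $V=V_t$.

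With probability at least $1/2$, all $t$ estimates have error at most $\lambda/2$. Assume this. At each level, the quadratic form of $S$ is at least $\lambda/2$ on unit vectors of $V_j$. So $\dim V_j\le2/\lambda$ and the procedure does not stop early. On unit vectors of $F_j$, the form is at most $1.5\lambda$.

Let $g,g'$ be independent signals, and put $e=\Pi_{F_j}g^{\otimes j}$ and $e'=\Pi_{F_j}g'^{\otimes j}$. Then
$$\|(\Pi_{F_j}\otimes I)M\|^2=\mathbb E\big[\langle e,e'\rangle\langle g,g'\rangle^{t-j}\big]\le\big(\mathbb E\langle e,e'\rangle^2\big)^{1/2}\le(1.5\lambda)^{1/2}.$$
The complement of $V_t$ is the orthogonal sum of the $t$ spaces $F_j\otimes(\mathbb R^d)^{\otimes(t-j)}$. Summing over them gives the error bound.

For the computation, store a matrix $U_j$ whose rows are an orthonormal basis of $V_j$, written in the coordinates of $W_j$. The coordinates of $\Pi_{V_j}(X_1\otimes\dots\otimes X_j)$ satisfy $\phi_j=U_j(\phi_{j-1}\otimes X_j)$. Likewise, set $\Gamma_0=1$ and $\Gamma_j=U_j(\Gamma_{j-1}\otimes H_j)U_j^\top$. The required trace is $\operatorname{tr}\Gamma_t$. ∎

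### A.3 FINDING A HEAVY DIRECTION

**Lemma 3.** *Let $\gamma\le1/8$ and $\alpha\le1/2$. There is a $(\gamma,\alpha,\gamma^{41},p)$-finder with $p\ge(\alpha\gamma)^{O(1)}$. It uses $O(\gamma^{-62}\log(1/\alpha))$ observations per instance and $\mathrm{poly}(d,1/\alpha,1/\gamma)$ instances and time.*

*Proof.* Let $t\ge2$ be the smallest even integer with $\gamma^t\le\alpha$. Then $\gamma^t\ge\alpha\gamma^2$ and $t=O(\log(1/\alpha))$. Set
$$\lambda=\gamma^{21t},\qquad\beta=\gamma^{62},\qquad\rho=\gamma^{10}.$$
Replace the observations by averages of $\lceil1/\beta\rceil$ of them, so that their covariance is at most $\beta I$.

**The algorithm.** Run Lemma 2 to obtain $\Pi$. Draw one further instance, with signal $g'$ and observations $X_1,\dots,X_t$. For $j=1,\dots,t$, do the following.

1. Compute the positive semidefinite $d\times d$ matrix $R_j$ defined by
$$y^\top R_jy=\operatorname{tr}\big[\Pi\,(Y_1Y_1^\top\otimes\dots\otimes Y_{j-1}Y_{j-1}^\top\otimes yy^\top\otimes I\otimes\dots\otimes I)\big].$$
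2. Let $P_j$ project onto the eigenvectors of $R_j$ with eigenvalue greater than $\beta\operatorname{tr}R_j$. Its rank is at most $1/\beta$.
3. Toss a fair coin. On heads put $Q_j=P_j$, and on tails put $Q_j=I-P_j$. Set $Y_j=2Q_jX_j$.

Finally, choose $j$ uniformly, and output a uniformly random member of an orthonormal basis of the range of $P_j$. If $P_j=0$, output any unit vector.

By Lemma 2, the running time is polynomial in $d$ and $\gamma^{-t}\le1/(\alpha\gamma^2)$.

**Setup of the analysis.** Suppose that $\Pr(|\langle g,u\rangle|>\gamma)>\alpha$ for a unit vector $u$. Since $t$ is even,
$$\|M\|\ge\langle M,u^{\otimes t}\rangle=\mathbb E\langle g,u\rangle^t\ge\alpha\gamma^t\ge\gamma^{2t}.$$
Fix a projector $\Pi$ for which Lemma 2 succeeds. Since $1.5t^2\le8^t\le\gamma^{-t}$, we have $\|M-\Pi M\|\le\gamma^{5t}$.

Let $Y=Y_1\otimes\dots\otimes Y_t$. The projector $P_j$ is determined before $X_j$ and the $j$th coin are drawn. So, given the instance and the earlier rounds, $Y_j$ has mean $P_jg'+(I-P_j)g'=g'$. It follows that $\mathbb E\,Y=M$, and
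$$\gamma^{4t}\le\|M\|^2=\mathbb E\langle M,Y\rangle.\tag{2}$$

Let $\mathcal E$ be the event of at least $t/2$ heads. We split the right side of (2) as
$$\mathbb E\big[\langle M-\Pi M,Y\rangle1_{\mathcal E^c}\big]+\mathbb E\big[\langle\Pi M,Y\rangle1_{\mathcal E^c}\big]+\mathbb E\big[\langle M,Y\rangle1_{\mathcal E}\big].\tag{3}$$
To bound these terms, we condition on the instance and on all the coins. Given also the earlier rounds, we have
$$\mathbb E\,Y_jY_j^\top\preceq4Q_j(g'g'^\top+\beta I)Q_j\preceq8Q_j.\tag{4}$$

**The first term.** Let $E$ be any fixed tensor. By (4), contracting one more of its indices with $Y_j$ multiplies the expected squared norm by at most $8$. Hence $\mathbb E\langle E,Y\rangle^2\le8^t\|E\|^2$. Taking $E=M-\Pi M$ bounds the first term of (3) by $3^t\gamma^{5t}$.

**The second term.** Put $Z_0=\dim V$ and $Z_j=Y_j^\top R_jY_j$. Then $\operatorname{tr}R_j=Z_{j-1}$ and $Z_t=\|\Pi Y\|^2$.

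On heads, (4) bounds the conditional mean of $Z_j$ by $8Z_{j-1}$. On tails, $Q_jR_jQ_j\preceq\beta Z_{j-1}I$. So the conditional mean of $Z_j$ is at most
$$4\,g'^\top Q_jR_jQ_jg'+4\beta\operatorname{tr}(Q_jR_jQ_j)\le8\beta Z_{j-1}.$$
On $\mathcal E^c$ there are more than $t/2$ tails. Therefore $\mathbb E[Z_t1_{\mathcal E^c}]\le(2/\lambda)8^t\beta^{t/2}$. Since $|\langle\Pi M,Y\rangle|\le\|\Pi Y\|$, the second term of (3) is at most
$$3^t(2/\lambda)^{1/2}\beta^{t/4}=\sqrt2\cdot3^t\gamma^{5t}.$$

**The third term.** Let $g$ be a signal independent of everything so far. The third term equals $\mathbb E\big[1_{\mathcal E}\prod_j\langle g,Y_j\rangle\big]$. Let $\mathcal H$ be the event that $\|P_jg\|>\rho$ for some $j$.

Condition on $g$ as well. By (4), the factor $\langle g,Y_j\rangle^2$ has conditional mean at most $8\|Q_jg\|^2\le8$. On heads, the factor $\langle g,Y_j\rangle^2\,1\{\|P_jg\|\le\rho\}$ has conditional mean at most $8\rho^2$, because its indicator is determined before $X_j$ is drawn. Multiplying over the rounds gives
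$$\mathbb E\Big[1_{\mathcal E}1_{\mathcal H^c}\prod_j\langle g,Y_j\rangle^2\Big]\le8^t\rho^t,\qquad\mathbb E\prod_j\langle g,Y_j\rangle^2\le8^t .$$
Apply Cauchy–Schwarz separately on $\mathcal H^c$ and on $\mathcal H$. The third term of (3) is at most $3^t\big(\gamma^{5t}+\sqrt{\Pr(\mathcal H)}\big)$.

**Conclusion.** Combining the three bounds with (2),
$$(2+\sqrt2)\gamma^{5t}+\sqrt{\Pr(\mathcal H)}\ \ge\ 3^{-t}\gamma^{4t}\ \ge\ (8/3)^2\gamma^{5t}.$$
So $\Pr(\mathcal H)\ge\gamma^{10t}$.

On $\mathcal H$, some basis vector $v$ of the range of some $P_j$ has $|\langle g,v\rangle|\ge\rho\sqrt\beta=\gamma^{41}$. The algorithm selects it with probability at least $\beta/t$. Including the success probability of Lemma 2, we obtain
$$p=\frac{\gamma^{10t}\beta}{2t}\ge(\alpha\gamma)^{O(1)}.\qquad\blacksquare$$

### A.4 IMPROVING THE LEVEL

**Lemma 4.** *Let $\gamma\le1/8$ and $\alpha\le1/2$. There is a $(\gamma,\alpha,\gamma^2/32,\alpha^2\gamma^2/2048)$-finder. It uses $O(\gamma^{-164}\log(1/(\alpha\gamma)))$ observations per instance and $\mathrm{poly}(d,1/\alpha,1/\gamma)$ instances and time.*

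*Proof.* Use Lemmas 1 and 3 to train a denoiser with parameters
$$\gamma'=\gamma^2/32,\qquad\alpha'=\alpha^2\gamma^2/1024 .$$
Its threshold is $(\gamma'/3)^{41}$, which gives the stated resources. Apply it to a fresh instance to get $\hat g'$. Output $v=\hat g'/\|\hat g'\|$, or any unit vector if $\hat g'=0$.

Suppose that $\Pr(|\langle g,u\rangle|>\gamma)>\alpha$. After changing the sign of $u$ if necessary, $\Pr(\langle g,u\rangle>\gamma)\ge\alpha/2$. Fix a training outcome for which (i) holds. Such outcomes have probability at least $1/2$.

By (i), the event $\langle\hat g,u\rangle\ge\gamma/2$ has probability at least $\alpha/2-\alpha'\ge\alpha/4$. Condition two independent estimates $\hat g,\hat g'$ on this event. Their common mean has norm at least $\gamma/2$, so $\langle\hat g,\hat g'\rangle$ has mean at least $\gamma^2/4$. This inner product is at most $4$. It is therefore at least $\gamma^2/8$ with conditional probability at least $\gamma^2/32$.

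Removing the conditioning and using $\|\hat g'\|\le2$,
$$\Pr\big(\langle\hat g,v\rangle\ge\gamma^2/16\big)\ge\alpha^2\gamma^2/512 .$$
The vector $v$ is independent of $(g,\hat g)$, so (i) applies with $c=v$. It gives
$$\Pr\big(\langle g,v\rangle\ge\gamma^2/32\big)\ge\alpha^2\gamma^2/512-\alpha'=\alpha^2\gamma^2/1024 .$$
Multiplying by the training success probability completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 1 to the finder of Lemma 4, run with parameters $(\gamma/3,\alpha)$. Here $\tau=\gamma^2/288$ and $p=\Omega(\alpha^2\gamma^2)$. So $J=O(\alpha^{-3}\gamma^{-6})$ and $K_0=O(\gamma^{-4}\log(1/(\alpha\gamma)))$. Each training instance supplies $O(\gamma^{-164}\log(1/(\alpha\gamma)))$ observations. ∎

## B PROOFS OF THEOREMS 1 AND 2

Fix the dictionaries $A_1,\dots,A_{i-1}$. A task together with its first $i-1$ steps is an instance with signal $\nabla\mathcal L_T(\theta_i)/G$. By Assumption 1, this defines a source. A new task at step $i$ is a fresh instance of the same source.

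By a union bound, property (i) holds at all $q$ steps with probability at least $1-q\alpha\ge1-\delta$. We work on this event. Write $g_i=\nabla\mathcal L_T(\theta_i)$ and $r_i=g_i-\hat g_i$, so that $\|r_i\|\le3G$. For any $c_1,\dots,c_m$ in the unit ball,
$$\Pr\Big(\max_j|\langle r_i,c_j\rangle|>\gamma G\Big)\le m\alpha.\tag{5}$$

A new task uses $qK_0$ examples. A training task is used at one step only. It needs at most $qK_0$ examples in addition to those required by Theorem 3. This gives all the resource bounds.

### B.1 PROOF OF THEOREM 1

Rescale so that $G=D=1$. Projection onto $\Theta$ is nonexpansive and $\|\hat g_i\|\le2$. So for every $\theta\in\Theta$,
$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\eta\langle\hat g_i,\theta_i-\theta\rangle+4\eta^2 .$$
Summing, as in Zinkevich [2003], gives
$$\sum_{i=1}^q\langle\hat g_i,\theta_i-\theta\rangle\le\frac1{2\eta}+2\eta q=2\sqrt q .$$
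By convexity, on every run and for every $\theta\in\operatorname{conv}\{c_1,\dots,c_m\}$,
$$\mathcal L_T(\hat\theta_T)-\mathcal L_T(\theta)\le\frac1q\sum_{i=1}^q\langle g_i,\theta_i-\theta\rangle\le\frac2{\sqrt q}+\frac1q\sum_{i=1}^q\Big(|\langle r_i,\theta_i\rangle|+\max_j|\langle r_i,c_j\rangle|\Big).$$
The right side does not depend on $\theta$, so we may take the best $\theta$ for each task.

Property (ii) gives $\mathbb E|\langle r_i,\theta_i\rangle|\le\gamma+3\alpha$. Inequality (5) gives $\mathbb E\max_j|\langle r_i,c_j\rangle|\le\gamma+3m\alpha$. The total is at most
$$\frac2{\sqrt q}+2\gamma+6m\alpha\le\frac\varepsilon2+\frac\varepsilon4+0.06\,\varepsilon^2\le\varepsilon.\qquad\blacksquare$$

### B.2 PROOF OF THEOREM 2

With $\eta=1/(2L)$, smoothness gives
$$\mathcal L_T(\theta_{i+1})\le\mathcal L_T(\theta_i)-\eta\big(\langle g_i,\hat g_i\rangle-\tfrac14\|\hat g_i\|^2\big).$$
By (ii), with probability at least $1-\alpha$ we have $\|g_i-\hat g_i\|\le\|g_i\|$. Equivalently, $\langle g_i,\hat g_i\rangle-\frac12\|\hat g_i\|^2\ge0$. In all cases this last quantity is at least $-4G^2$. So the expected decrease at step $i$ is at least $\eta\big(\frac14\mathbb E\|\hat g_i\|^2-4\alpha G^2\big)$. Summing over the steps,
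$$\frac1q\sum_{i=1}^q\mathbb E\|\hat g_i\|^2\le\frac{8L\Delta}q+16\alpha G^2 .$$

For unit vectors $c_j$, we have $\max_j\langle g_i,c_j\rangle^2\le2\|\hat g_i\|^2+2\max_j\langle r_i,c_j\rangle^2$. By (5), the last maximum has mean at most $(\gamma^2+9m\alpha)G^2$. For a uniformly random iterate, the total is at most
$$\frac{16L\Delta}q+(2\gamma^2+50m\alpha)G^2\le\frac{16L\Delta}q+\varepsilon^2G^2.\qquad\blacksquare$$

## C PROOFS OF THE PROPOSITIONS

### C.1 PROOF OF PROPOSITION 1

Let $k=\lfloor\log_2m\rfloor$. A task is a vector $c$ whose first $k$ coordinates are independent and uniform in $\{\pm k^{-1/2}\}$, and whose other coordinates are zero. Its examples are $z=(3\varepsilon c+\xi)/\sqrt2$ with $\xi\sim N(0,I)$. The loss is $\ell(\theta;z)=-\langle\theta,z\rangle$.

Assumption 1 holds with $G=1$, because $(9\varepsilon^2+1)/2\le1$. The excess risk of a point $\theta$ in the unit ball is $(3\varepsilon/\sqrt2)(1-\langle\theta,c\rangle)$.

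With $K$ examples, the sufficient statistic for each sign $b$ is $y=\sqrt s\,b+N(0,1)$, where $s=9\varepsilon^2K/k\le1/5$. The posterior mean of $b$ is $\tanh(\sqrt s\,y)$. Its second moment is at most $s(1+s)\le1/4$. Hence
$$\mathbb E\langle\hat\theta_T,c\rangle\le\mathbb E\big\|\mathbb E[c\mid\text{examples}]\big\|\le\tfrac12 .$$
The expected excess risk is at least $3\varepsilon/(2\sqrt2)>\varepsilon$. ∎

### C.2 PROOF OF PROPOSITION 2

(a) Take $D=\sqrt k$ and $c_j=\sqrt k\,u_j$. Every $\theta_T^*$ lies in the convex hull of the $c_j$. Assumption 1 holds with $G^2=(\sqrt k+1)^2+1\le5k$. Apply Theorem 1 with $\varepsilon=1/(300k)$ and $\delta=0.1$. It gives $\frac12\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le0.01$.

(b) If two optima lie within distance $1/2$ of one initialization, they are within distance $1$ of each other. Their index sets then share at least $k/2$ elements. A random $k$-set shares this many with a fixed one with probability at most $2^k(k/m)^{k/2}=(4k/m)^{k/2}$. So with probability at least $1/2$, the optimum is farther than $1/2$ from every initialization.

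(c) Let $\bar u=\sum_ju_j$. Then
$$\mathbb E\,\theta_T^*\theta_T^{*\top}\preceq\frac1mI+\frac{k-1}{m(m-1)}\,\bar u\bar u^\top .$$
The second summand has trace at most $k/m\le1/4$. So the projection of $\theta_T^*$ onto a subspace of dimension at most $m/2$ has mean squared norm at most $3/4$. Since $\|\theta_T^*\|=1$, the claim follows. ∎
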